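# Minimax Estimation and Honest Inference in Fuzzy Regression Discontinuity Designs with a Manipulated Running Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sharp regression discontinuity designs with manipulation, bounds on the treatment effect reduce to truncated conditional expectations and can be estimated at the usual nonparametric rate. This paper shows that fuzzy designs are harder and finds their minimax rates, including logarithmic factors. The outcome is bounded, and the distribution of the data has known smoothness $s$ in the running variable. The difficulty is governed by how often the outcome densities of untreated units on the two sides of the cutoff cross. With fewer than $k$ crossings and a strong first stage, the minimax rate is $(k/(n\log ek))^{s/(2s+1)}$, provided this is at most $(\log n)^{-2}$. With two derivatives in both the running variable and the outcome, it is $(n\log n)^{-1/3}$ rather than $n^{-2/5}$. With no restriction on crossings, no estimator is uniformly consistent. A single confidence interval is valid in finite samples whatever the number of crossings, the extent of manipulation, and the strength of the first stage. It attains these rates without knowing any of the three.

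## 1 Introduction

A regression discontinuity (RD) design compares units on the two sides of a cutoff in a running variable. It is sharp if crossing the cutoff determines the treatment, and fuzzy if it only changes who takes the treatment up. When some units can make sure that they end up above the cutoff, the comparison no longer identifies a causal effect. Gerard, Rokkanen and Rothe (2020), henceforth GRR, derive the best possible bounds on the effect for both kinds of design, building on Horowitz and Manski (1995).

Olma (2021) shows that estimating the bounds in a sharp design is essentially an ordinary nonparametric regression problem. His estimator uses a generated outcome, converges at the rate $n^{-2/5}$, and needs no estimate of the outcome density. He does not treat fuzzy designs. His application to unemployment insurance has incomplete take-up, and he reports intention-to-treat effects. Can the effect of the treatment itself be bounded with the same precision?

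In this paper, I show that in general it cannot, and I determine what precision is possible. The upper bound on the effect for compliers solves $\min_q H(\theta,q)=0$ in $\theta$, where
$$
H(\theta,q)=\int (y-\theta-q)_+\,d\lambda+\int(q-y)_+\,d\mu-\int(y-q)_+\,d\nu_+ . \tag{1}
$$
The measures $\lambda$, $\mu$ and $\nu$ are linear in the distribution of the data. In particular, $\nu$ is the drop at the cutoff in the density-weighted outcome distribution of the untreated. In a sharp design $\nu$ is nonnegative, and (1) reduces to Olma's moment. In a fuzzy design $\nu$ can change sign, and its positive part $\nu_+$ has to be estimated.

I obtain two main results for bounded outcomes and known smoothness $s$ in the running variable. Let $b_k(\nu)$ be the mass of $\nu_+$ that is lost when outcomes are optimally grouped into $k$ intervals, and put
$$
r_k=\Big(\frac{k}{n\log (ek)}\Big)^{s/(2s+1)},\qquad \rho_n(a)=\min_{k\ge1}\,(a_k+r_k). \tag{2}
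$$
Consider the class of distributions with $b_k(\nu)\le a_k$ for all $k$ and first-stage strength at least $\kappa\in(0,1/8]$.

First, for every sequence $a$ with $\rho_n(a)\le(\log n)^{-2}$, the minimax risk of estimating the bounds is of exact order $\min\{1,\rho_n(a)/\kappa\}$. The lower bound holds even among distributions under which the effect is point identified.

Second, the same expression is the optimal excess length of a valid confidence interval (CI). One CI attains it for all such $a$ and $\kappa$, and its coverage requires no restriction on either.

**Related Literature.** The identified set is due to GRR. They express it through the pointwise minimum of two outcome densities, estimate these densities, and use a bootstrap. Formula (1) is a dual form of their bound, in the spirit of Rockafellar and Uryasev (2000). I know of no earlier minimax result for it. Bias-aware inference without manipulation is developed by Armstrong and Kolesár (2020), and by Noack and Rothe (2024), whose use of test inversion I follow. Donoho (1988) explains why some functionals admit one-sided inference without regularity conditions, and Ji, Lei and Spector (2023) use duality to this end for covariate-assisted bounds. Levis et al. (2023) obtain standard rates for nonsmooth bounds under a margin condition. I impose no such condition.

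The mass of $\nu_+$ is an $L_1$-type functional. Unbiased estimation of a smooth approximation, and lower bounds by moment matching, go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Logarithmic improvements over plug-in rates are known for finite alphabets (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018), Besov balls (Han, Jiao and Mukherjee, 2020), and sparse vectors (Collier, Comminges and Tsybakov, 2020). For $k$ crossings at unknown locations, the classical bound is $\sqrt{k/n}$ (Devroye and Lugosi, 2001). Lemma 2 improves it to $\sqrt{k/(n\log ek)}$ for $k\le n/\log^3n$. Diakonikolas, Kane and Nikishkin (2015) use nested partitions for a related testing problem.

**Outline of the Paper.** Section 2 defines the bounds and the estimator. Section 3 gives the minimax rates, and Section 4 treats inference. Section 5 applies the results to two families of distributions. Section 6 concludes. All proofs are in the Appendix.

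## 2 Estimator

### 2.1 Partial Identification

Let $X$ be the running variable, with cutoff zero, $D$ the treatment indicator, and $Y\in[0,1]$ the outcome. For Borel sets $A$, put $F_d(A,x)=f_X(x)\,\mathbb P(Y\in A,D=d\mid X=x)$, and
$$
\mu=F_0(\cdot,0^-),\qquad \nu=F_0(\cdot,0^-)-F_0(\cdot,0^+),\qquad \lambda=F_1(\cdot,0^+)-F_1(\cdot,0^-).
$$
For a signed measure $\sigma$, I write $\sigma_+,\sigma_-$ for its positive and negative parts and $\|\sigma\|$ for its total variation norm.

In the model of GRR, *always-assigned* units have $X\ge0$ and are otherwise unrestricted. The remaining units are compliers, always-takers, or never-takers. For each of these three types, the density-weighted distribution of each potential outcome is continuous at the cutoff. Compliers have positive density there. The parameter of interest is their average treatment effect at the cutoff,
$$
\Gamma=\Big(\int y\,d\gamma_1-\int y\,d\gamma_0\Big)\Big/\|\gamma_0\|, \tag{3}
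$$
where $\gamma_d$ is their density-weighted distribution of the potential outcome $Y(d)$.

The untreated consist of never-takers and compliers to the left of the cutoff, and of never-takers and always-assigned units to the right. Hence $\nu\le\gamma_0\le\mu$. In the same way $\gamma_1\le\lambda$. So $(\gamma_0,\gamma_1)$ belongs to
$$
\mathcal C=\{(\gamma_0,\gamma_1):\ \nu_+\le\gamma_0\le\mu,\ \ 0\le\gamma_1\le\lambda,\ \ \|\gamma_0\|=\|\gamma_1\|\}.
$$
Let $\Gamma^L$ and $\Gamma^U$ be the infimum and supremum of (3) over nonzero elements of $\mathcal C$.

**Lemma 1.** *Suppose that Assumptions 1 and 2 below hold.*

*(i) Every nonzero element of $\mathcal C$ is compatible with the model and the distribution of the data.*

*(ii) For $\theta\in[-1,1]$, let $G(\theta)=\min_{q\in[-1,2]}H(\theta,q)$. Then $G(\theta)\le\|\nu_+\|(\Gamma^U-\theta)$ if $\theta\ge\Gamma^U$, and $G(\theta)\ge\|\nu_+\|(\Gamma^U-\theta)$ if $\theta\le\Gamma^U$.*

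The number $\|\nu_+\|$ is the lower bound on the density of compliers, and it measures the strength of the first stage. Without manipulation, it equals $f_X(0)$ times the jump in the treatment probability.

### 2.2 Estimating the Mass of a Positive Part

Consider i.i.d. pairs $(Y_i,W_i)$, $i\le n$, such that
$$
|W|\le B/h,\qquad \mathbb P(W\ne0)\le Bh \tag{4}
$$
for known $B\ge1$ and $h\in[1/n,1]$. Put $N=nh$ and $\sigma(A)=\mathbb E[W1\{Y\in A\}]$. For each integer $k\ge1$, I construct an estimator $S_k$ of $\|\sigma_+\|$. Set $S_k=0$ if $N<1000$. Ties among outcomes are broken by independent uniform variables.

*Step 1: a tree of intervals.* Let $\bar\ell$ be the largest integer with $2^{\bar\ell}\le N/(48\log N)$. Among the first $\lfloor n/2\rfloor$ observations, take the outcomes with $W_i\neq0$. Cutting at these outcomes, divide the line into $2^{\bar\ell}$ consecutive intervals that contain equally many of them, up to rounding. These intervals are the leaves of a binary tree with $2^\ell$ nodes at level $\ell$. Write $I',I''$ for the children of a node $I$, and define
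$$
\omega(I)=\min\{\sigma_+(I),\sigma_-(I)\},\qquad g(w_1,w_2)=\min\{|w_1|,|w_2|\}\,1\{w_1w_2<0\}.
$$
Let $g_I=g(\sigma(I'),\sigma(I''))$. Since $\omega(I)=\sigma_+(I)-(\sigma(I))_+$, it holds that $\omega(I)=g_I+\omega(I')+\omega(I'')$. Therefore
$$
\|\sigma_+\|=(\sigma(\mathbb R))_++\sum_{I\text{ internal}}g_I+\sum_{I\text{ leaf}}\omega(I). \tag{5}
$$
Only nodes in which $\sigma$ changes sign contribute to the two sums.

*Step 2: a Poisson sample.* Draw $\tilde n\sim\text{Poisson}(n/4)$. If $\tilde n>n/2$, set $S_k=0$. Otherwise take the next $\tilde n$ observations. Let $e_j(I)$ be the $j$-th elementary symmetric polynomial of the numbers $4W_i/n$ in this sample with $Y_i\in I$, and put $\hat\sigma(I)=e_1(I)$.

*Step 3: node estimates.* Call a level $\ell<\bar\ell$ *coarse* if $2^\ell\le k^3$, and *fine* otherwise. Let $Z\in\mathbb R^2$ have independent coordinates with density proportional to $(\sin(z/6)/z)^6$. Put
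$$
v_\ell=\frac{32B^3}{2^\ell N},\qquad T_\ell=\sqrt{\frac{\log(ek)}{8v_\ell}},\qquad
z_\ell=\begin{cases}(\mathbb E|Z|_\infty^4)^{1/4}/T_\ell,&\ell\text{ coarse},\\ 2\sqrt{v_\ell},&\ell\text{ fine}.\end{cases}
$$
With $k_\ell=\min\{k,2^\ell\}$, define the threshold $t_\ell=z_\ell(2^\ell/k_\ell)^{1/4}$ and the functions $g_\ell=(g-t_\ell)_+$ and $\phi_\ell(w)=\mathbb E\,g_\ell(w+Z/T_\ell)$. For a node $I$ at level $\ell$, let
$$
\hat g_I=\begin{cases}\sum_{i,j\ge0}\partial_1^i\partial_2^j\phi_\ell(0)\,e_i(I')\,e_j(I''),&\ell\text{ coarse},\\ g_\ell(\hat\sigma(I'),\hat\sigma(I'')),&\ell\text{ fine}.\end{cases}
$$
The sum has finitely many nonzero terms. It is unbiased for $\phi_\ell(\sigma(I'),\sigma(I''))$, so it replaces the sampling noise with artificial noise that is smaller by a factor of order $\sqrt{\log(ek)}$. The threshold suppresses the many nodes without a sign change.

*Step 4: aggregation.* With $\delta=\sqrt{k/(N\log(ek))}$, let $S_k$ be the point of $[0,B^2]$ closest to
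$$
S_k^0=(\hat\sigma(\mathbb R))_++\sum_{I\text{ internal}}\hat g_I-\sum_{\ell\text{ coarse}}k_\ell t_\ell-\delta .
$$

### 2.3 Estimating the Bounds

Fix a bounded kernel $K$ supported on $[0,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<s$. Let $K_h^\pm(x)=K(\pm x/h)/h$ and $h_k=r_k^{1/s}$. Put $B=4M\|K\|_\infty$, with $M$ from Assumption 2. Estimate $\mu$ and $\lambda$ by
$$
\hat\mu(A)=\frac1n\sum_{i:\,Y_i\in A}(1-D_i)K^-_{h_1}(X_i),\qquad
\hat\lambda(A)=\frac1n\sum_{i:\,Y_i\in A}D_i\,(K^+_{h_1}-K^-_{h_1})(X_i).
$$
The last integral in (1) equals $\int_q^2\Lambda(u)\,du$, where $\Lambda(u)=\nu_+((u,\infty))$. Let $S_k(u)$ be the statistic of Section 2.2 with $h=h_k$ and
$$
W_i=(1-D_i)\,(K_h^--K_h^+)(X_i)\,1\{Y_i>u\},
$$
using the same auxiliary random draws for all $u$. Put
$$
\hat\Lambda(u)=\max\{S_k(u)-Br_k:\ k\in\{1,2,4,\dots\},\ r_k\le1\}.
$$
Let $\hat H$ be (1) with $\hat\mu,\hat\lambda,\hat\Lambda$ substituted. For $t\ge0$, define
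$$
\hat\Gamma^U(t)=\sup\Big\{\theta\in[-1,1]:\ \min_{q\in[-1,2]}\hat H(\theta,q)\ge-t\Big\},\qquad \sup\emptyset=-1.
$$
Let $-\hat\Gamma^L(t)$ be the same statistic computed from the outcomes $1-Y_i$. The point estimators are $\hat\Gamma^U=\hat\Gamma^U(0)$ and $\hat\Gamma^L=\hat\Gamma^L(0)$.

## 3 Minimax Properties

Throughout, $n\ge3$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $s$, $M$, $K$, and the confidence level.

### 3.1 Assumptions

**Assumption 1.** The observations $(X_i,D_i,Y_i)$, $i\le n$, are i.i.d., $Y\in[0,1]$, and $\mathcal C$ has a nonzero element.

The last condition says that the data are compatible with the model of GRR.

**Assumption 2.** $X$ has a density on $[-1,1]$. For known $s>0$ and $M\ge1$, each $d$, and each Borel set $A$, the function $F_d(A,\cdot)$ has Hölder norm of order $s$ at most $M$ on $[-1,0)$ and on $[0,1]$.

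That is, the derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, and the last of them is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. The one-sided limits at zero then exist in total variation. This assumption differs from Olma's, which concerns quantile and truncated mean functions. It allows the outcome to be discrete, continuous, or mixed.

Let $\mathcal P$ be the set of distributions satisfying both assumptions. For a signed measure $\sigma$, define
$$
b_k(\sigma)=\inf\sum_j\min\{\sigma_+(I_j),\sigma_-(I_j)\},
$$
where the infimum is over partitions of the line into at most $k$ intervals. Thus $b_k(\nu)=0$ if $\nu$ changes sign fewer than $k$ times. Assumption 1 gives $\|\nu_+\|\le\|\lambda\|$, and hence
$$
b_k(\nu)\le\|\nu_-\|\le\|\lambda\|-\nu(\mathbb R)=f_X(0^+)-f_X(0^-). \tag{6}
$$
For a sequence $a=(a_k)$ in $[0,\infty]$ and $\kappa\in(0,1/8]$, let
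$$
\mathcal P(a,\kappa)=\{P\in\mathcal P:\ \|\nu_+\|\ge\kappa,\ \ b_k(\nu)\le a_k\text{ for all }k\}.
$$

### 3.2 Rates of Convergence

The main technical result describes the two tails of the error of $S_k$.

**Lemma 2.** *Under (4), for every $k\ge1$ and a constant $C$ depending only on $B$,*
$$
\mathbb E\,(S_k-\|\sigma_+\|)_+\le \frac{C}{\sqrt N},\qquad
\mathbb E\,(\|\sigma_+\|-S_k)_+\le b_k(\sigma)+C\sqrt{\frac{k}{N\log(ek)}}+C\,\frac{k\log N}{N}.
$$

The first bound holds however often $\sigma$ changes sign. This is why one can maximize over $k$ in $\hat\Lambda$. Define
$$
R_n(P)=\min_{k\ge1}\{b_k(\nu)+r_k+r_k^2\log^2n\}.
$$
By Lemma A.1, $R_n(P)\to0$ for every fixed $P\in\mathcal P$.

**Theorem 1.**

*(i) For every $P\in\mathcal P$, $\ \|\nu_+\|\,\mathbb E_P|\hat\Gamma^U-\Gamma^U|\le CR_n(P)$.*

*(ii) For every $\kappa\in(0,1/8]$ and every sequence $a$ with $\rho_n(a)\le(\log n)^{-2}$,*
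$$
\inf_{\tilde\Gamma}\ \sup_{P\in\mathcal P(a,\kappa)}\mathbb E_P|\tilde\Gamma-\Gamma^U|\ \asymp\ \min\Big\{1,\frac{\rho_n(a)}\kappa\Big\},
$$
*where the infimum is over all, possibly randomized, estimators. The estimator $\hat\Gamma^U$ attains this order.*

*(iii) If $a_k=\infty$ for all $k$, the minimax risk is at least $c$ for every $n$ and every $\kappa\in(0,1/8]$.*

*The same statements hold for $\Gamma^L$. The lower bounds remain true if attention is restricted to distributions with $\Gamma^L=\Gamma^U$.*

The least favorable distributions have a range of outcomes that contains many never-takers but few compliers and few always-assigned units. The two outcome densities nearly coincide there. The compliers are identified from the places where one density exceeds the other, and a finite sample reveals these places poorly.

## 4 Inference

An interval $[\hat l,\hat u]$ is *honest* on a class if, for every distribution in the class, it contains each value in the identified set with probability at least $1-\alpha$. Its *excess length* is
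$$
\mathrm{EL}=(\hat u-\Gamma^U)_++(\Gamma^L-\hat l)_+ .
$$
Let $C_0$ be the constant in (A.5), which depends only on $s$, $M$ and $K$. With $t_\alpha=2C_0r_1/\alpha$, define
$$
CI_\alpha=[\hat\Gamma^L(t_\alpha),\ \hat\Gamma^U(t_\alpha)].
$$

**Theorem 2.** *Let $\alpha\in(0,1/2]$.*

*(i) For every $P\in\mathcal P$,*
$$
\mathbb P_P\big([\Gamma^L,\Gamma^U]\subset CI_\alpha\big)\ge1-\alpha
\qquad\text{and}\qquad
\|\nu_+\|\,\mathbb E_P\,\mathrm{EL}(CI_\alpha)\le CR_n(P).
$$

*(ii) Let $a$ and $\kappa$ be as in Theorem 1(ii). Among intervals that are honest on $\mathcal P(a,\kappa)$, the smallest worst-case expected excess length over this class is of order $\min\{1,\rho_n(a)/\kappa\}$. The interval $CI_\alpha$ attains this order.*

*(iii) If $a_k=\infty$ for all $k$, this smallest worst-case expected excess length is at least $c$ for every $n$ and every $\kappa\in(0,1/8]$.*

The competitors in part (ii) may use $a$ and $\kappa$ and need to cover only on $\mathcal P(a,\kappa)$. The interval $CI_\alpha$ uses neither and covers on all of $\mathcal P$. This includes weak first stages and the case of no manipulation, which Olma's expansion excludes.

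Honest intervals usually cannot adapt to unknown regularity (Low, 1997). They can here because, at both endpoints, coverage needs only a *lower* confidence bound on $\nu_+$. The smoothness in the running variable must still be specified.

## 5 Applications

Below, the *optimal rate* of a class is the common order of the minimax risk and the optimal honest excess length. In both corollaries it is attained by $\hat\Gamma^L$, $\hat\Gamma^U$ and $CI_\alpha$.

### 5.1 Finitely Many Crossings

**Corollary 1.** *Let $\kappa\in(0,1/8]$ and $r_k\le(\log n)^{-2}$. On the class of $P\in\mathcal P$ with $\|\nu_+\|\ge\kappa$ and $b_k(\nu)=0$, the optimal rate is $\min\{1,r_k/\kappa\}$.*

The case $k=1$ contains sharp designs, designs without manipulation, and designs in which all always-assigned units are treated. For fixed $k$ and $\kappa$, and $s=2$, Olma's rate $n^{-2/5}$ therefore extends to fuzzy designs. The upper bound also applies to any outcome that takes at most $k$ values.

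### 5.2 Smooth Outcome Densities

Fix an integer $\beta\ge1$. Let $\mathcal S(\tau,\kappa)$ consist of the $P\in\mathcal P$ such that:

- $\|\nu_+\|\ge\kappa$ and $f_X(0^+)-f_X(0^-)\le\tau$;
- each $F_d(\cdot,x)$, including the limits at zero, has a density on $[0,1]$ whose weak derivative of order $\beta$ has $L_1$ norm at most $M'$.

Here $\tau$ bounds the density of always-assigned units at the cutoff.

**Corollary 2.** *Let $M'$ exceed a constant depending only on $\beta$. For all large $n$, all $\tau\ge0$ and all $\kappa\in(0,1/8]$, the optimal rate on $\mathcal S(\tau,\kappa)$ is*
$$
\min\Big\{1,\ \frac{n^{-s/(2s+1)}+\min\{\tau,\ \varrho_n\}}{\kappa}\Big\},\qquad \varrho_n=(n\log n)^{-1/(2+1/s+1/\beta)},
$$
*with constants that also depend on $\beta$ and $M'$. Moreover, fix $\tau>0$ and $\kappa$. If a sequence of intervals has excess length $o_p(\varrho_n)$ uniformly on $\mathcal S(\tau,\kappa)$, then its worst-case coverage on this class tends to zero.*

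Take $s=\beta=2$ and a fixed $\kappa$. The rate is $n^{-2/5}$ while $\tau$ is at most of that order. It then grows in proportion to $\tau$ until it reaches $(n\log n)^{-1/3}$. For fixed $\tau>0$, no finite number of outcome derivatives restores the rate of the sharp design.

## 6 Conclusions

For bounded outcomes and known smoothness in the running variable, I determine how precisely the bounds of GRR can be learned in fuzzy designs. The answer depends on the crossings of two outcome densities, and one confidence interval adapts to them without losing validity. The results concern rates. The constants in the procedure are conservative, and I have not tuned it for empirical use.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma A.1.** *The maps $\sigma\mapsto\|\sigma_+\|$ and $\sigma\mapsto b_k(\sigma)$ are 1-Lipschitz in total variation. Restricting $\sigma$ to a Borel set does not increase $b_k$. Moreover, $b_k(\sigma)\downarrow0$ as $k\to\infty$.*

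*Proof.* The first claim follows from $\|\sigma_+-\sigma'_+\|+\|\sigma_--\sigma'_-\|=\|\sigma-\sigma'\|$. The second is immediate. For the third, let $A^*$ be the positive set of a Hahn decomposition. The partition generated by a finite union of intervals $A$ has cost at most $|\sigma|(A\triangle A^*)$, and this can be made arbitrarily small. ∎

**Lemma A.2.** *Let $\phi$ be smooth on $\mathbb R^2$, with $|\partial_1^i\partial_2^j\phi|\le T^{i+j-1}$ whenever $i+j\ge1$. Take two independent finite Poisson samples of bounded real numbers. Suppose that their sums have means $w_1,w_2$ and variances $u_1,u_2\le v$. Let $e_i',e_j''$ be their elementary symmetric polynomials. Then $\hat\phi=\sum_{i,j}\partial_1^i\partial_2^j\phi(0)\,e_i'e_j''$ satisfies*
$$
\mathbb E\hat\phi=\phi(w),\qquad \mathbb V\hat\phi\le2v\,e^{2vT^2}.
$$

*Proof.* Write $\zeta_l$ for the points of the first sample. The exponential formula for Poisson processes gives
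$$
\mathbb E\prod_l(1+x\zeta_l)(1+x'\zeta_l)=\exp\{(x+x')w_1+xx'u_1\}.
$$
Comparing coefficients yields $\mathbb Ee'_i=w_1^i/i!$ and
$$
\mathbb E\,e'_ie'_{i'}=\sum_{l\le \min(i,i')}\frac{u_1^l}{l!}\,\frac{w_1^{i-l}}{(i-l)!}\,\frac{w_1^{i'-l}}{(i'-l)!}.
$$
The same holds for the second sample. The function $\phi$ and its derivatives equal their Taylor series. Summing therefore gives $\mathbb E\hat\phi=\phi(w)$ and
$$
\mathbb V\hat\phi=\sum_{i+j\ge1}\frac{u_1^iu_2^j}{i!\,j!}\big(\partial_1^i\partial_2^j\phi(w)\big)^2\le\frac{e^{2vT^2}-1}{T^2}\le 2v\,e^{2vT^2}.
$$
All sums converge absolutely, by the same formulas applied to $|\zeta_l|$. ∎

The next lemma is an explicit version of the kind of prior used by Han, Jiao and Mukherjee (2020). It is built from the Jackson kernel.

**Lemma A.3.** *For each integer $m\ge1$, there are finitely supported distributions $Q_0,Q_1$ on $[-m,m]$ that have equal moments up to order $4m$, have second moments at most $4$, and satisfy $\int\xi_+\,dQ_1-\int\xi_+\,dQ_0\ge1/(72\pi)$.*

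*Proof.* The Fejér kernel $f(\vartheta)=(\sin m\vartheta/(m\sin\vartheta))^2$ is at most one, has mean $1/m$, and has nonnegative Fourier coefficients. Hence $f^2=\sum_{|j|\le2m-2}d_je^{2\mathrm ij\vartheta}$, with $0\le d_j\le d_0$ and $\sum_jd_j=1$. It follows that $1/(4m)\le d_0\le1/m$.

For $\iota\in\{0,1\}$, let $\vartheta_l=\pi(l+\iota/2)/(4m)$, $0\le l<8m$. Let $Q_\iota$ put mass $f(\vartheta_l)^2/(8md_0)$ at $m\sin\vartheta_l$. The grid average of $e^{\mathrm ij\vartheta}$ equals $(-1)^{\iota j/(8m)}$ if $8m$ divides $j$, and zero otherwise. So both grids average trigonometric polynomials of degree below $8m$ exactly. Thus $Q_0$ and $Q_1$ are probability distributions with equal moments up to order $4m$. Since $m^2\sin^2\vartheta\,f^2\le f$, their second moment is at most $1/(md_0)\le4$.

Finally, $|\sin\vartheta|=\frac2\pi\sum_{j'\in\mathbb Z}e^{2\mathrm ij'\vartheta}/(1-4j'^2)$. Therefore
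$$
\int|\xi|\,d(Q_1-Q_0)=\frac{4m}{\pi d_0}\sum\frac{d_j}{4j'^2-1},
$$
where the sum is over pairs for which $j+j'$ is an odd multiple of $4m$. All terms are nonnegative, and those with $j+j'=4m$ add up to at least $1/(144m^2)$. The difference is thus at least $1/(36\pi)$. The means agree, so the difference for $\xi_+$ is half as large. ∎

### A.2 Proof of Lemma 1

(i) Assign types at random, given $(X,D,Y)$, with the following probabilities evaluated at $Y$.

- For $X<0$, a treated unit is an always-taker. An untreated unit is a complier with probability $d\gamma_0/d\mu$, and a never-taker otherwise.
- For $X\ge0$, an untreated unit is a never-taker with probability $d(\mu-\gamma_0)/dF_0(\cdot,0^+)$. A treated unit is an always-taker with probability $dF_1(\cdot,0^-)/dF_1(\cdot,0^+)$ and a complier with probability $d\gamma_1/dF_1(\cdot,0^+)$. All other units are always-assigned.

The inequalities in $\mathcal C$ make these probabilities valid. Draw a complier's unobserved $Y(d)$ from $\gamma_d/\|\gamma_d\|$, and set all other unobserved outcomes to zero. Continuity at the cutoff follows from convergence in total variation and $\|\gamma_0\|=\|\gamma_1\|$.

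(ii) The value $H(\theta,q)$ is the maximum of
$$
\int(y-\theta-q)\,d\gamma_1+\int(q-y)\,d\gamma_0
$$
subject only to the inequalities in $\mathcal C$. It is convex in $q$ and affine on each side of $[-1,2]$. It is bounded below because $\mathcal C$ is nonempty. So it has a global minimizer $q^*\in[-1,2]$.

Direct differentiation shows that each one-sided derivative at $q^*$ equals $\|\gamma_0\|-\|\gamma_1\|$ for some maximizing pair. The two pairs differ only in the treatment of atoms where an integrand vanishes. Zero lies between the two derivatives, so a convex combination of the pairs belongs to $\mathcal C$. Hence
$$
G(\theta)=\max_{\mathcal C}\Big\{\int(y-\theta)\,d\gamma_1-\int y\,d\gamma_0\Big\}.
$$
For a nonzero pair, the objective equals $\|\gamma_0\|(\Gamma-\theta)$, with $\Gamma$ as in (3). The claim follows from $\|\nu_+\|\le\|\gamma_0\|\le\|\mu\|$. ∎

### A.3 Proof of Lemma 2

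The claim is trivial for $N<1000$, since $\|\sigma\|\le B^2$.

The statistic depends on the outcomes only through their ranks. With $F$ the c.d.f. of $Y$ and $U$ the tie-breaker, replace $Y$ by the uniform variable $F(Y^-)+U(F(Y)-F(Y^-))$. The new signed measure has density $\mathbb E[W\mid Y=F^{-1}(\cdot)]$. Its positive part has the same mass, and its $b_k$ is no larger. So I may assume that $Y$ is continuously distributed.

*The tree.* Let $n_0=\lfloor n/2\rfloor$ and $p=Bh2^{-\bar\ell}$, so that $n_0p\ge16\log N$. Divide the line into at most $2^{\bar\ell}$ consecutive cells with $\mathbb P(W\ne0,\,Y\in\text{cell})=p$, except that the last cell may have smaller mass. By Chernoff's bounds, the following hold with probability at least $1-C/N$:

- each cell of mass $p$ contains at least $n_0p/2$ of the outcomes used in Step 1;
- there are at most $2n_0p2^{\bar\ell}$ such outcomes in total.

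Each leaf then contains at most $3n_0p$ of these outcomes, and hence at most six full cells. So its mass is at most $8p$.

The event $\tilde n>n/2$ also has probability at most $C/N$, and the error of $S_k$ never exceeds $B^2$. I may therefore condition on a tree with the above property, treat the sample in Step 2 as an exact Poisson sample, and study $S_k^0$. For a node $I$ at level $\ell$,
$$
|\sigma|(I)\le8B^22^{-\ell},\qquad \mathbb V\hat\sigma(I)\le v_\ell,\qquad \mathbb E(\hat\sigma(I)-\sigma(I))^4\le3v_\ell^2+(4B/N)^2v_\ell\le4v_\ell^2. \tag{A.1}
$$

*Single nodes.* The function $g$ is nonnegative and 1-Lipschitz for $|\cdot|_\infty$. So for all $w,\zeta\in\mathbb R^2$,
$$
g(w)-t_\ell-|\zeta|_\infty\le g_\ell(w+\zeta)\le g(w)+(|\zeta|_\infty-t_\ell)_+\le g(w)+|\zeta|_\infty^4/t_\ell^3 .
$$
The density of a coordinate of $Z/T_\ell$ has Fourier transform supported in $[-T_\ell,T_\ell]$. By Bernstein's inequality, its $j$-th derivative has $L_1$ norm at most $T_\ell^j$. Placing one derivative on $g_\ell$ and the rest on the density shows that $\phi_\ell$ satisfies the condition of Lemma A.2 with $T=T_\ell$.

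Put $\bar g_I=\mathbb E\hat g_I$ at coarse levels and $\bar g_I=\hat g_I$ at fine levels. Apply the last display with $\zeta=Z/T_\ell$ in the first case, and with $\zeta$ equal to the sampling error in the second. In both cases $\mathbb E|\zeta|_\infty^4\le z_\ell^4$. Therefore
$$
\bar g_I\ge0,\qquad \mathbb E(\bar g_I-g_I)_+\le2^{-\ell}k_\ell t_\ell,\qquad \mathbb E(g_I-\bar g_I)_+\le2t_\ell. \tag{A.2}
$$

*Sums over levels.* Let $L=\log(ek)$. The quantity $k_\ell t_\ell$ is a constant multiple of $(NL)^{-1/2}k_\ell^{3/4}2^{-\ell/4}$ at coarse levels and of $N^{-1/2}k^{3/4}2^{-\ell/4}$ at fine levels. Summing the geometric series gives
$$
\sum_{\text{coarse}}k_\ell t_\ell\le C\delta,\qquad \sum_{\text{fine}}k_\ell t_\ell\le CN^{-1/2}\le C\delta. \tag{A.3}
$$
Let $\Delta=\sum_I(\hat g_I-\bar g_I)$. Nodes at the same level use independent parts of the Poisson sample. By Lemma A.2, the sum over one coarse level has variance at most $2^{\ell+1}v_\ell(ek)^{1/4}\le Ck^{1/4}/N$. There are at most $5L$ coarse levels, so $\mathbb E\Delta^2\le CL^2k^{1/4}/N$. Consequently,
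$$
\mathbb E|\Delta|\le C\delta,\qquad \mathbb E(\Delta-\delta)_+\le\frac{\mathbb E\Delta^2}{4\delta}\le \frac{CL^{5/2}}{k^{1/4}\sqrt N}\le\frac C{\sqrt N}. \tag{A.4}
$$

*Overestimation.* By (5) and the bound (A.2) at coarse levels,
$$
S_k^0-\|\sigma_+\|\le|\hat\sigma(\mathbb R)-\sigma(\mathbb R)|+\sum_{I\text{ fine}}(\bar g_I-g_I)_++(\Delta-\delta)_+ .
$$
By (A.1)–(A.4), the right-hand side has mean at most $CN^{-1/2}$.

*Underestimation.* Fix a partition $(I_j)$ into at most $k$ intervals. Call a node *split* if it is not contained in any single $I_j$. Level $\ell$ has at most $k_\ell$ split nodes.

The terms of (5) that belong to unsplit nodes add up to the sum of $\omega(I)$ over the maximal unsplit nodes. This is at most $\sum_j\omega(I_j)$, because $\omega$ is nonnegative and superadditive. Using $\bar g_I\ge0$ at unsplit nodes,
$$
\|\sigma_+\|-S_k^0\le\sum_j\omega(I_j)+\sum_{\substack{I\text{ split,}\\\text{internal}}}(g_I-\bar g_I)_++\sum_{I\text{ split leaf}}|\sigma|(I)+|\hat\sigma(\mathbb R)-\sigma(\mathbb R)|+|\Delta|+C\delta .
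$$
By (A.2) and (A.3), the second sum has mean at most $2\sum_\ell k_\ell t_\ell\le C\delta$. By (A.1), the third sum is at most $Ck\log N/N$. The remaining terms have mean at most $C\delta$. Taking the infimum over partitions completes the proof. ∎

### A.4 Upper Bounds in Theorems 1 and 2

By Taylor's theorem, each one-sided kernel average of $F_d(A,\cdot)$ differs from the corresponding limit by at most $M\|K\|_\infty h^s$, uniformly in $A$. The variables $W_i$ of Section 2.3 satisfy (4). Their signed measure is therefore within $Br_k$, in total variation, of the restriction of $\nu$ to $(u,\infty)$.

With $N_k=nh_k$,
$$
\frac{k}{N_k\log(ek)}=r_k^2,\qquad N_k^{-1/2}=r_1\Big(\frac{k}{\log(ek)}\Big)^{-1/(4s+2)}.
$$
The second expression sums to at most $Cr_1$ over powers of two. Also, $r_k\le1$ implies $\log(ek)\le C\log n$. Lemmas 2 and A.1 thus give, for every $u$,
$$
\mathbb E(\hat\Lambda(u)-\Lambda(u))_+\le Cr_1,\qquad \mathbb E(\Lambda(u)-\hat\Lambda(u))_+\le CR_n(P).
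$$
For the second bound, round the minimizer in $R_n(P)$ up to a power of two. This multiplies $r_k$ by at most $\sqrt2$. If the result exceeds one, the bound is trivial.

For each fixed set, the errors of $\hat\lambda$ and $\hat\mu$ have mean absolute value at most $C(h_1^s+N_1^{-1/2})\le Cr_1$. Uniformly in $(\theta,q)\in[-1,1]\times[-1,2]$, the error in the first two terms of $\hat H$ is at most
$$
\int_{-2}^1|(\hat\lambda-\lambda)((u,\infty))|\,du+\int_0^2|(\hat\mu-\mu)([0,u])|\,du .
$$
Put $E_1=\sup_{\theta,q}(H-\hat H)_+$ and $E_2=\sup_{\theta,q}(\hat H-H)_+$. Integrating over $u$ yields
$$
\mathbb EE_1\le C_0r_1,\qquad \mathbb EE_2\le CR_n(P). \tag{A.5}
$$
Lemma 1(ii) now gives three facts:

- $\|\nu_+\|(\hat\Gamma^U(t)-\Gamma^U)\le E_2+t$ for every $t\ge0$;
- $\|\nu_+\|(\Gamma^U-\hat\Gamma^U(0))\le E_1$;
- $\hat\Gamma^U(t)\ge\Gamma^U$ whenever $E_1\le t$.

By Markov's inequality, $\mathbb P(E_1>t_\alpha)\le\alpha/2$. The same argument applies to $1-Y$. This proves part (i) of both theorems.

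If $\rho_n(a)\le(\log n)^{-2}$, the minimizer in (2) satisfies $r_k^2\log^2n\le r_k$. So $R_n(P)\le2\rho_n(a)$ on $\mathcal P(a,\kappa)$. All endpoints lie in $[-1,1]$, and the upper bounds in part (ii) of both theorems follow. ∎

### A.5 Lower Bounds in Theorems 1 and 2

It suffices to find two priors on the class with three properties:

- $\Gamma^L=\Gamma^U$ on both supports;
- the values of $\Gamma$ on one support exceed those on the other by at least some $\varepsilon>0$;
- the two mixture distributions of the sample are within $1/4$ in total variation distance.

Le Cam's testing argument then bounds the minimax risk below by a constant multiple of $\varepsilon$. The upper endpoint of an honest interval reaches the higher set of values with probability at least $1-\alpha$ under the higher prior. It then does so with probability at least $1/4$ under the lower prior. So its worst-case expected excess length is at least $\varepsilon/4$.

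*A baseline distribution.* Let $\psi$ be a smooth probability density supported in $(0,1/4)$, with mean $\bar y$. Let $p$ be smooth and supported in $(1/4,1)$, with $0\le p\le1/4$ and $p=1/4$ on $[1/2,3/4]$. Put $\eta=1/2-\kappa-\int p$, so that $\eta\ge3/16$. Let $F_d(\cdot,x)$ have the following densities in $y$.

| | $d=0$ | $d=1$ |
|---|---|---|
| $-1\le x<0$ | $p+\kappa\psi$ | $\eta\psi$ |
| $0\le x\le1$ | $p$ | $(\eta+\kappa)\psi$ |

Here $X$ is uniform, $\nu=\lambda=\kappa\psi$, and $\Gamma^L=\Gamma^U=0$. Fix a smooth function $\chi$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\chi(0)=1$, $|\chi|\le1$ and $\int\chi=0$.

*Two points.* Add $\epsilon\chi(x/h_1)(y-\bar y)\psi(y)$ to the treated density for $x\ge0$, with $\epsilon=c\min\{r_1,\kappa\}$ and $c$ small. Assumption 2 holds, $\nu$ and $f_X$ are unchanged, and $\mathcal C=\{(\nu,\lambda)\}$. The effect becomes a fixed multiple of $\epsilon/\kappa$. The Kullback–Leibler divergence between the samples is at most $Cn\epsilon^2h_1\le Cc^2$. Both distributions have $b_1(\nu)=0$. This gives the lower bound
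$$
c\min\{1,r_1/\kappa\} \tag{A.6}
$$
for every sequence $a$.

**Lemma A.4.** *There are constants $J_0$ and $c_1>0$ with the following property. Let $J\ge J_0$ and $m\ge1$ be integers, $h\in(0,1]$, and $0<\epsilon\le c_1\min\{h^s,\kappa,1/m\}$. Then there are two priors on $\mathcal P$ such that:*

*(a) On both supports, $\Gamma^L=\Gamma^U$, $\|\nu_+\|\ge\kappa$, $f_X(0^+)-f_X(0^-)\le\epsilon$, and $b_{2J+1}(\nu)=0$. For each integer $\beta\geq 1$, the derivatives of order $\beta$ of the outcome densities have $L_1$ norm at most $C_\beta(1+\epsilon J^\beta)$.*

*(b) The values of $\Gamma$ on one support exceed those on the other by at least $c\epsilon/\kappa$.*

*(c) With $A=m^2\epsilon^2nh/(2J)$, the total variation distance between the mixtures is at most*
$$
\frac CJ+C\epsilon\sqrt{\frac{nh}J}+2J\Big(\sum_{i>4m}\frac{A^i}{i!}\Big)^{1/2}.
$$

*Proof.* Divide $[1/2,3/4]$ into $2J$ equal intervals. Let $\varphi_j$ be a rescaled copy of one smooth bump, supported in the $j$-th interval, with $0\le\varphi_j\le1$ and $\int\varphi_j=1/(16J)$. Let $y_j$ be its center of mass. For $\xi\in[-m,m]^{2J}$, put
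$$
U=\frac1{16J}\sum_j(\xi_j)_+,\qquad V=\frac1{16J}\sum_j(\xi_j)_+(y_j-\bar y).
$$
Define $P_\xi$ by replacing the two baseline densities for $x\ge0$ with
$$
p-\epsilon\chi(x/h)\sum_j\xi_j\varphi_j\qquad\text{and}\qquad\big(\eta+\kappa+\epsilon U\chi(x/h)\big)\psi .
$$
Suppose that $\sum_j|\xi_j|\le16J$. For small $c_1$, $P_\xi$ is then a probability distribution satisfying Assumption 2. It has
$$
\nu=\kappa\psi+\epsilon\sum_j\xi_j\varphi_j,\qquad \lambda=(\kappa+\epsilon U)\psi .
$$
Thus $\|\nu_+\|=\|\lambda\|$, so $\mathcal C=\{(\nu_+,\lambda)\}$ and
$$
\Gamma=-\frac\epsilon\kappa\cdot\frac V{1+(\epsilon/\kappa)U}.
$$
The jump in $f_X$ equals $\|\nu_-\|\le\epsilon$. The other claims in (a) are read off the densities.

Under the first prior, draw the $\xi_j$ independently, from $Q_0$ for $j\le J$ and from $Q_1$ for $j>J$, with $Q_0,Q_1$ as in Lemma A.3. Under the second prior, exchange $Q_0$ and $Q_1$. The mean $\bar U$ of $U$ is the same under both. Since $y_{j+J}-y_j=1/8$, the two means of $V$ differ by at least $c_2=1/(128\cdot72\pi)$.

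The variables $U$, $V$ and $\sum_j|\xi_j|/(16J)$ have means at most $1/4$ and variances at most $1/(32J)$. Condition each prior on the event that $\sum_j|\xi_j|\le16J$ and that $U$ and $V$ are within $c_2/16$ of their means. This event has probability at least $1-C/J$. The function $V/(1+(\epsilon/\kappa)U)$ is 1-Lipschitz in each argument on $[0,1]^2$, and its values at the two pairs of means differ by at least $c_2/2$. This proves (b), with $c=c_2/4$.

For (c), let $\bar P_\xi$ be $P_\xi$ with $\bar U$ in place of $U$. It is a probability distribution for every $\xi\in[-m,m]^{2J}$. The $\chi^2$-divergence of $P_\xi$ from $\bar P_\xi$ is at most $C\epsilon^2h(U-\bar U)^2$. By Pinsker's inequality, replacing $P_\xi$ by $\bar P_\xi$ moves each mixture by at most $C\epsilon\sqrt{nh/J}$. Removing the conditioning then moves it by at most $C/J$.

It remains to compare the two unconditioned mixtures of $\bar P_\xi^{\,n}$. Let cell $j$ be the event that $D=0$, $X\in[0,h]$, and $Y$ is in the $j$-th interval. Since $\int\chi=0$, its probability is $h/(32J)$ for every $\xi$. Condition on which cell, if any, contains each observation. Different cells are then independent, and observations outside the cells have the same distribution under both mixtures.

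The $n_j$ observations in cell $j$ have density $\mathbb E\prod_l(1+\xi_j\zeta_l)$ relative to the uniform distribution, where the expectation is over $\xi_j$ and $\zeta_l=-4\epsilon\chi(X_l/h)\varphi_j(Y_l)$. Under the uniform distribution, the $\zeta_l$ are independent and centered, so products over distinct subsets are orthogonal. By Lemma A.3, the squared $L_2$ distance between the two densities is at most
$$
4\sum_{i>4m}\binom{n_j}{i}(16m^2\epsilon^2)^i .
$$
Now use $\mathbb E\binom{n_j}i\le(nh/(32J))^i/i!$, bound total variation by half the $L_2$ distance, and sum over the $2J$ cells. ∎

*Proof of part (ii).* Write $\rho=\rho_n(a)$. Let $k$ be the smallest integer with $r_k\ge\rho/2$. Then $a_j\ge\rho/2$ for all $j<k$. If $k$ is below a large constant, then $\rho\le Cr_1$ and (A.6) applies.

Otherwise, put $J=\lfloor(k-1)/2\rfloor$. Since $k/4\le J<k$, it holds that $\rho/4\le r_J\le\rho/2$. Apply Lemma A.4 with
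$$
h=h_J,\qquad m=\lceil\log(eJ)\rceil,\qquad \epsilon=c\min\{r_J,\kappa\}.
$$
Its conditions hold for small $c$, because $m\le C\log n$ and $r_J\le(\log n)^{-2}$. By (a) and (6), $b_j(\nu)\le\epsilon\le a_j$ for $j<k$, and $b_j(\nu)=0$ for $j\ge k$. So both priors are supported on $\mathcal P(a,\kappa)$.

Since $r_J^2nh=J/\log(eJ)$, it holds that $A\le m/2$. Hence $A^i/i!\le(eA/i)^i\le e^{-i}$ for $i>4m$. The bound in (c) is therefore at most
$$
C/J+C/\sqrt{\log(eJ)}, \tag{A.7}
$$
which is below $1/4$ for large $J$. The separation in (b) is at least $c\min\{1,\rho/\kappa\}$.

*Proof of part (iii).* Apply Lemma A.4 with $m=h=1$ and $\epsilon=c_1\kappa$, and let $J\to\infty$ with $n$ fixed. The bound in (c) tends to zero, and the separation in (b) is a positive constant. ∎

### A.6 Proofs of the Corollaries

For Corollary 1, take $a_j=\infty$ for $j<k$ and $a_j=0$ for $j\ge k$. Then $\rho_n(a)=r_k$.

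For Corollary 2, put $a_k=\min\{\tau,k^{-\beta}\}$. Then
$$
\rho_n(a)=\min\Big\{\tau+r_1,\ \min_k(k^{-\beta}+r_k)\Big\}\asymp r_1+\min\{\tau,\varrho_n\},
$$
which is $o((\log n)^{-2})$ uniformly in $\tau$.

On $j$ equal subintervals of $[0,1]$, Taylor polynomials of degree $\beta-1$ approximate the density of $\nu$ with total $L_1$ error at most $2M'j^{-\beta}$. The approximation has constant sign on each of at most $\beta j$ intervals. By Lemma A.1 and (6), $\mathcal S(\tau,\kappa)\subset\mathcal P(Ca,\kappa)$. This gives the upper bound.

For the lower bound, use the construction in Section A.5 for this sequence $a$. The two distributions behind (A.6) have smooth outcome densities and no jump in $f_X$. The priors from Lemma A.4 have $\epsilon\le a_J=\min\{\tau,J^{-\beta}\}$. So all these distributions lie in $\mathcal S(\tau,\kappa)$ once $M'$ is large enough.

Finally, fix $\tau>0$ and $\kappa$. Then $J\to\infty$, so (A.7) tends to zero, and the two sets of effects are separated by a constant multiple of $\varrho_n$. Suppose that an interval has excess length $o_p(\varrho_n)$ uniformly. Under the lower prior, it lies below the higher set of effects with probability tending to one. The same then holds under the higher prior, so its coverage averaged over that prior tends to zero. ∎
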